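# Fair Sufficient Reasons: Existence and Duality of Minimal Explanations for ω-Regular Effects in Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite trace, an effect may have no minimal sufficient reason and no minimal contrastive explanation, and the hitting-set duality between the two can fail. We characterize and repair both failures for ω-regular effects in deterministic finite-state reactive systems. A *fair* sufficient reason asks to preserve all events of one set, almost all events of a second set, and infinitely many events of each of finitely many further sets. We prove that every sufficient reason can be weakened to a minimal fair one. For an ultimately periodic trace, a minimal fair reason can be computed in time polynomial in the trace, exponential in the system, and doubly exponential in an LTL effect. Minimal fair reasons and minimal fair contrastive explanations satisfy an exact hitting-set duality. For ordinary reasons, we consider all contexts obtained by fixing some events and leaving others uncontrolled. Minimal reasons exist in all contexts that can decide the effect iff minimal contrastive explanations do, iff no context reduces the effect to "infinitely often" or "eventually always".

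## 1 Introduction

This work concerns the question of why an execution of a reactive system satisfies or violates a temporal specification. Formal explainability offers two answers [1,14]. A *sufficient reason* is a part of the input that forces the observed outcome. A *contrastive explanation* is a change of the input that avoids it. For finite inputs, the theory rests on two facts. Minimal explanations always exist, and the minimal explanations of either kind are the minimal hitting sets of those of the other kind [14,18].

Frenkel and Rutman Moshe [13] recently brought these notions to infinite traces, and found that neither fact carries over. Suppose that a user is served infinitely often because she asks at every step. Any infinite set of her requests is a sufficient reason, and none is minimal. Their remedy is to allow arbitrary trace properties as reasons. A minimal reason then exists, but it is the set of all input sequences that produce the effect, so it no longer depends on the trace being explained. They also show that every minimal contrastive explanation intersects every minimal sufficient reason. They conclude that the notions are nevertheless not dual, and attribute this to the presence of the system.

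In the example, the natural explanation is "infinitely many of *these* requests". It refers to events of the trace, and it cannot be weakened. It is not clear that such explanations go beyond simple examples. A richer language has more ways to weaken a reason, so it may create new infinite chains as it removes old ones. We show that two additional phrases, "almost all of" and "infinitely many of", suffice for every ω-regular effect.

*Contributions.* All results are for ω-regular effects and deterministic finite-state systems. The structural results hold for arbitrary traces, and the algorithms take ultimately periodic ones.

- Our main result is that every sufficient reason can be weakened to a minimal fair reason (Theorem 3). We synthesize one in time doubly exponential in an LTL effect and exponential in the system. The exponential dependence on the system is unavoidable.
- Minimal fair reasons and minimal fair contrastive explanations determine each other by hitting-set duality (Theorem 4). The disjunction of the minimal fair reasons is the temporal actual cause of [11] under the subset similarity relation (Corollary 1).
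- The two added phrases match the only two obstructions to the ordinary theory. Existence of minimal reasons, existence of minimal contrastive explanations, and duality are equivalent when required in all contexts. They fail exactly when some context reduces the effect to $\Box\Diamond$ or $\Diamond\Box$ (Theorem 1).
- An effect over the outputs has ordinary minimal reasons in all systems iff it is a conjunction of a safety and a guarantee property (Theorem 2).

## 2 Preliminaries

### Transition Systems and Automata

A *system* $T$ is a finite, complete, input-deterministic Mealy machine with inputs $\mathit{IP}$ and outputs $\mathit{OP}$. Each input sequence determines one trace. An *effect* $\varphi$ is an ω-regular set of traces, given by a nondeterministic Büchi automaton (NBA) $\mathcal A_{\neg\varphi}$ for its complement. We write $N$ for the number of states of $T\times\mathcal A_{\neg\varphi}$, and $n$ for the total size of the transition tables of $T$ and $\mathcal A_{\neg\varphi}$. For an LTL effect, $n=|T|+2^{O(|\varphi|)}$ [19]. *Safety* properties are the closed sets of traces, and *guarantee* properties are the open sets.

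*Events and lassos.* The set of *events* is $E=\mathbb N\times \mathit{IP}$. We read a subset of $E$ as a word over $2^{\mathit{IP}}$, or as a binary word by listing the events in order of time. A *lasso* is an ultimately periodic word or set. The size of a tuple of lassos is the length of a common prefix plus a common period. We write $X\subseteq^* Y$ if $X\setminus Y$ is finite.

We use the following standard facts.

- **(F1)** The ω-regular relations are effectively those definable in S1S, and each nonempty one contains a tuple of lassos [4]. Hence an S1S formula that holds for all lasso values of its free variables holds for all values.
- **(F2)** An NBA with $m$ states has an equivalent deterministic parity automaton (DPA) with $2^{O(m\log m)}$ states [17]. A DPA can be complemented, or turned into an NBA, in polynomial time.
- **(F3)** The *profile* of a finite word in an NBA records which pairs of states it connects, and which it connects through an accepting state. Replacing any number of disjoint factors by nonempty factors with the same profiles preserves acceptance. Every nonempty word has a power $u$ such that $u,u^2,u^3,\dots$ share one profile [4].
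- **(F4)** Finitely many infinite sets have pairwise disjoint infinite subsets.

### Explanations

Fix a trace $\pi$ of $T$ with $\pi\models\varphi$. Let $\Delta(\pi,\tau)$ be the set of events on which $\pi$ and $\tau$ differ, and let $\mathrm{agr}(\tau)=E\setminus\Delta(\pi,\tau)$. The following notions are from [13].

A set $R\subseteq E$ is a *sufficient reason* (SR) if every trace $\tau$ of $T$ with $R\subseteq\mathrm{agr}(\tau)$ satisfies $\varphi$. It is *minimal* (an MSR) if no proper subset is an SR. A *contrastive explanation* (CE) is a trace $\tau$ of $T$ that violates $\varphi$. It is *minimal* (an MCE) if $\Delta(\pi,\tau)$ is inclusion-minimal among CEs. We identify an MCE with this set. Put

$$U=\{X\subseteq E\mid X\text{ is an SR}\},\qquad W=\{Y\subseteq E\mid \Delta(\pi,\tau)\subseteq Y\text{ for some CE }\tau\}.$$

Both families are upward closed, and their minimal members are the MSRs and the MCEs. Moreover,

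$$Y\in W\iff E\setminus Y\notin U. \tag{1}$$

There is an NBA $\mathcal B$ with $N$ states that reads the inputs of $\pi$ together with $X$, one timestep at a time, and accepts iff $X\notin U$. It guesses inputs that agree with $\pi$ on $X$ and simulates $T\times\mathcal A_{\neg\varphi}$ on them. Thus membership in $U$ and in $W$ is S1S-definable with $\pi$ as a free variable.

## 3 Running Example

Take the biased arbiter of [13], with requests $r_1,r_2$ and grants $g_1,g_2$. It outputs $g_1$ exactly when $r_1$ holds. It outputs $g_2$ exactly when $r_2$ holds and $r_1$ has not held up to and including the current step. Let $\pi=\{r_1,r_2,g_1\}^\omega$, and consider the starvation effect

$$\varphi=\Box\neg g_2\ \wedge\ \Diamond\Box r_2\ \wedge\ \Box\Diamond g_1 .$$

Write $e=\langle 0,r_1\rangle$ and $E_i=\mathbb N\times\{r_i\}$.

**Sufficient reasons:** A set is an SR iff it contains $e$, almost all of $E_2$, and infinitely many events of $E_1$. There is no MSR.

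**Contrastive explanations:** The only MCE is $\{e\}$. The only minimal hitting set of the MCEs is therefore $\{e\}$, which is not even an SR.

**Fair reasons:** The statement "keep $e$, almost all of $E_2$, and infinitely many of $E_1$" is a minimal fair reason. Its duals are "change $e$", "change infinitely many of $E_2$", and "change almost all of $E_1$". The minimal temporal reason of [13] is $(\neg r_2\,\mathcal U\,r_1)\wedge\Diamond\Box r_2\wedge\Box\Diamond r_1$. It also covers executions in which both users are initially silent, which play no role on $\pi$.

## 4 Definitions

**Definition 1 (Terms).** A *term* is a triple $t=(R,C,\mathcal P)$, where $R\subseteq C\subseteq E$ and $\mathcal P=(P_1,\dots,P_k)$ is a list of $k\ge0$ infinite subsets of $E$, called *recurrence sets*. It denotes the upward closed family

$$[t]=\{X\subseteq E\mid R\subseteq X,\ \ C\subseteq^*X,\ \ X\cap P_i\text{ is infinite for all } i\}.$$

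A term $t'$ is *weaker* than $t$, written $t\preceq t'$, if $[t]\subseteq[t']$. Terms are *equivalent* if they denote the same family. We write $t-P_i$ for $t$ with $P_i$ deleted. The *plain* term of a set $R$ is $(R,R,())$.

**Definition 2 (Fair Sufficient Reasons).** A term $t$ is a *fair sufficient reason* (FSR) if $[t]\subseteq U$. Equivalently, every trace $\tau$ of $T$ with $\mathrm{agr}(\tau)\in[t]$ satisfies $\varphi$. An FSR is *minimal* (an MFSR) if every weaker FSR is equivalent to it.

An FSR is thus a temporal sufficient reason in the sense of [13], of the form $\Box\rho\wedge\Diamond\Box\gamma\wedge\bigwedge_i\Box\Diamond\beta_i$, that speaks only about agreement with $\pi$. Minimality is with respect to all terms, periodic or not, with any number of recurrence sets.

**Observation 1.** *A set $R$ is an MSR iff its plain term is an MFSR.*

*Proof.* A smaller SR gives a strictly weaker plain term. Conversely, let $R$ be an MSR and let $t'=(R',C',\mathcal P')$ be an FSR with $R\in[t']$. Then $R'\subseteq R$. For $e\in R\setminus R'$ we would have $R\setminus\{e\}\in[t']\subseteq U$. So $R'=R$, and every member of $[t']$ contains $R$. ∎

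**Lemma 1.** *We have $(R,C,\mathcal P)\preceq(R',C',\mathcal P')$ iff the following hold:*

1. *$R'\subseteq R$;*
2. *$C'\subseteq^*C$;*
3. *for every $P'\in\mathcal P'$, either $P'\cap C$ is infinite, or $P\subseteq^*P'$ for some $P\in\mathcal P$.*

*Proof.* The conditions are clearly sufficient. If one fails, we give a set in the first family and not in the second. If $e\in R'\setminus R$, take $E\setminus\{e\}$. If $C'\setminus C$ is infinite, use (F4) to choose an infinite $D\subseteq C'\setminus C$ with $P\setminus D$ infinite for all $P\in\mathcal P$, and take $E\setminus D$. If $P'$ violates item 3, take $C\cup(E\setminus P')$. ∎

**Definition 3 (Contexts).** A *context* is a pair $(F,D)$ of disjoint sets of events. For a family $V\subseteq 2^E$, let $V|_{F,D}=\{Z\subseteq D\mid F\cup Z\in V\}$. If $D$ is infinite, then $(F,D)$ is

- a *$\Box\Diamond$-context* of $V$ if $V|_{F,D}$ consists exactly of the infinite subsets of $D$;
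- a *$\Diamond\Box$-context* of $V$ if $V|_{F,D}$ consists exactly of the cofinite subsets of $D$.

In a context, the events of $F$ are fixed as background, the events of $D$ may be used in explanations, and the events of $F'=E\setminus(F\cup D)$ are uncontrolled. The *MSRs of the context* are the minimal members of $U|_{F,D}$. Its *MCEs* are the minimal members of $W|_{F',D}$. The context is *decisive* if $F\notin U$ and $F\cup D\in U$. The context $(\emptyset,E)$ gives the notions of Section 2.

**Problem Definition.** Given $T$, $\varphi$ and $\pi$, we ask when ordinary minimal explanations exist, whether minimal fair ones always exist and can be computed, and when reasons and contrastive explanations determine each other.

## 5 Ordinary Sufficient Reasons

### 5.1 The Two Obstructions

**Theorem 1.** *Let $T$ be a system, $\varphi$ an ω-regular effect, and $\pi\models\varphi$ a trace of $T$. The following are equivalent.*

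1. *Every decisive context has an MSR.*
2. *Every decisive context has an MCE.*
3. *In every decisive context, the MSRs are exactly the minimal hitting sets of the MCEs, and the MCEs are exactly the minimal hitting sets of the MSRs.*
4. *$U$ has no $\Box\Diamond$-context and no $\Diamond\Box$-context.*

*If $\pi$ is a lasso, these conditions are decidable.*

We first prove two lemmas, one for each obstruction. Call a family $V$ *monotone* if $Y\in V$ and $Y\subseteq Y'\subseteq\bigcup V$ imply $Y'\in V$. Call $Y\in V$ *almost minimal* if $Y\setminus Y'$ is finite for every $Y'\in V$ with $Y'\subseteq Y$.

**Lemma 2.** *Let $V$ be a nonempty, monotone, ω-regular family without a $\Box\Diamond$-context. Then $V$ has an almost minimal member $yv^\omega$. Given an $m$-state NBA for $V$ over $\{0,1\}$, such a member can be computed in time polynomial in $m$, with $|y|\le m$ and with $v$ the label of a simple cycle of the NBA.*

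*Proof.* The *density* of a finite word is its fraction of ones, and the density of a lasso is that of its loop. Consider the simple cycles in reachable strongly connected components that contain an accepting state. Let $v$ label one of least density $\mu$, starting at a state $q$.

Every lasso in $V$ has an ultimately periodic accepting run, whose loop decomposes into such cycles. Its density is therefore at least $\mu$. It follows that a lasso $Y\in V$ of density $\mu$ is almost minimal. Otherwise, by (F1), some lasso $Y'\in V$ with $Y'\subseteq Y$ omits infinitely many events of $Y$, and its density is below $\mu$.

The cycle $v$ need not be accepting. We show that nevertheless $yv^\omega\in V$ for some $y$.

Let $u$ be a power of $v$ as in (F3). Call a pair $(y,w)$ of finite words *good* if $y(uwu)^\omega\in V$ and, for some $j\ge1$, we have $|w|=|u^j|$ and $w\ge u^j$ bitwise. Its *excess* is the number of positions in which $w$ and $u^j$ differ.

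Good pairs exist. Let $x$ label a path from the initial state to $q$. Let $w_0$ label a closed walk at $q$ through an accepting state, repeated so that $|w_0|=|u^j|$ for some $j$. Then $x(uw_0u)^\omega\in V$. Every prefix of $xu^\omega$ extends to a member of $V$, so $xu^\omega\subseteq\bigcup V$. By monotonicity, the union of these two words is in $V$. Thus $(x,\,w_0\vee u^j)$ is good.

Take a good pair $(y,w)$ of least excess, and suppose that the excess is positive. Obtain $w'$ from $w$ by resetting one excess position to 0. Put

$$F=y(uw'u)^\omega,\qquad D=y(uwu)^\omega\setminus F .$$

The set $D$ has one event in each block. Let $Z\subseteq D$.

- If $Z$ is finite, then $F\cup Z=y'(uw'u)^\omega$ for some $y'$. This word is not in $V$, since otherwise $(y',w')$ would be good with smaller excess.
- If $Z$ is infinite, then $F\cup Z$ consists of $y$ followed by blocks $uw'u$ and infinitely many blocks $uwu$. Lower each block $uw'u$ to $u^{j+2}$. The result has the form $yu^{k_1}wu^{k_2}w\cdots$ with all $k_i\ge1$. So does $y(uwu)^\omega$, and hence the result is in $V$ by (F3). The set $F\cup Z$ lies between these two members of $V$, so it is in $V$.

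Thus $(F,D)$ is a $\Box\Diamond$-context, a contradiction. The excess is therefore 0, and $yv^\omega\in V$.

For the algorithm, find $v$ by Karp's minimum mean cycle algorithm [15]. Then let $y$ label a shortest path to a state from which $v^\omega$ is accepted. ∎

**Lemma 3.** *If a monotone family $V$ has an almost minimal member $Y$, then $V$ has a minimal member or a $\Diamond\Box$-context.*

*Proof.* Suppose that there is no minimal member. By monotonicity, every member has an event whose removal leaves a member. So there are distinct $d_1,d_2,\ldots\in Y$ with $Y\setminus\{d_1,\dots,d_i\}\in V$ for all $i$. Let $D=\{d_1,d_2,\dots\}$. Removing a finite subset of $D$ from $Y$ leaves a member of $V$, by monotonicity. Removing an infinite subset does not, since $Y$ is almost minimal. Hence $(Y\setminus D,D)$ is a $\Diamond\Box$-context. ∎

*Proof (of Theorem 1).* By (1), for every context and every $Z\subseteq D$,

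$$Z\in W|_{F',D}\iff D\setminus Z\notin U|_{F,D}. \tag{2}$$

So $(F,D)$ is a $\Box\Diamond$-context of $U$ iff $(F',D)$ is a $\Diamond\Box$-context of $W$, and likewise with the two kinds exchanged. Such a context is decisive and has neither an MSR nor an MCE. It also violates item 3, since $\emptyset$ is then a minimal hitting set of the MCEs. Hence each of items 1–3 implies item 4.

For the converse, we claim that if item 4 holds and $F\cup D\in U$, then $U|_{F,D}$ has a minimal member. The claim is an S1S formula in $\pi$, $F$ and $D$, so by (F1) we may assume that these are lassos. Then $V=U|_{F,D}$ is nonempty, monotone and ω-regular. A $\Box\Diamond$- or $\Diamond\Box$-context $(F_1,D_1)$ of $V$ would give the context $(F\cup F_1,D_1)$ of the same kind for $U$. Lemmas 2 and 3 now prove the claim. The same argument applies to $W$. This gives items 1 and 2.

Applying the claim to the contexts $(F,Z)$ shows that every $Z\in U|_{F,D}$ contains a minimal member. The same holds for $W|_{F',D}$. By (2), $Z\in U|_{F,D}$ iff $D\setminus Z$ contains no MCE of the context, that is, iff $Z$ intersects all of them. The symmetric statement holds as well, which gives item 3.

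For a lasso $\pi$, item 4 is an S1S sentence and is therefore decidable. ∎

### 5.2 Effects That Always Have Minimal Reasons

**Theorem 2.** *Let $\varphi$ be ω-regular.*

1. *If $\varphi$ is the intersection of a safety and a guarantee property, then the conditions of Theorem 1 hold for every system and every trace satisfying $\varphi$.*
2. *If $\varphi$ is not such an intersection and refers only to outputs, then there are a system with one input and a lasso trace $\pi\models\varphi$ that have CEs, but no MSR and no MCE.*

*Proof.* (1) For a safety effect, $U$ is closed. Indeed, if $X\notin U$, then a CE that agrees with $\pi$ on $X$ has a bad prefix. Continuing this prefix with the inputs of $\pi$ gives a CE whose difference set is finite and disjoint from $X$. No set avoiding this finite set is an SR.

For a guarantee effect, $U$ is open. Its complement is the projection of the compact set of pairs $(X,\tau)$ in which $\tau$ is a CE and $X\subseteq\mathrm{agr}(\tau)$.

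The SRs of a conjunction are the common SRs of its conjuncts. Hence every $U|_{F,D}$ is the intersection of a closed and an open subset of $2^D$. If such a set is dense, then it is open, so its complement is not dense. The infinite subsets and the cofinite subsets of an infinite $D$ are both dense families with dense complements. So item 4 of Theorem 1 holds.

(2) Let $K=\overline\varphi\setminus\varphi$, where the bar denotes closure. There is a word $\alpha\in\varphi\cap\overline K$, since otherwise $\varphi=\overline\varphi\setminus\overline K$.

Fix a DPA for $\varphi$. Let $x$ be a prefix of $\alpha$ that leads to a recurring state of its run, and let $u$ be an accepting loop at that state. Since $\alpha\in\overline K$, the prefix $x$ extends to some $\beta\in K$. In the same way, choose a prefix $xy$ of $\beta$ and a rejecting loop $v$ after it. Since $\beta\in\overline\varphi$, the prefix $xy$ extends to a lasso $xyzw^\omega\in\varphi$. For all $i,j$ we then have

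$$xu^\omega\in\varphi,\qquad xu^iyv^\omega\notin\varphi,\qquad xu^iyv^jzw^\omega\in\varphi .$$

The system has one input $a$. It outputs $x$ and then repeats $u$. After the first copy of $u$ by whose end $a$ has been false, it outputs $y$ and repeats $v$. After the first copy of $v$ by whose end $a$ has been false and later true, it outputs $zw^\omega$. The output violates $\varphi$ exactly on the inputs in $1^*0^\omega$. On the trace with input $1^\omega$, the SRs are therefore the infinite sets, and $(\emptyset,E)$ is a $\Box\Diamond$-context. ∎

## 6 Fair Sufficient Reasons

Theorem 1 suggests adding $\Box\Diamond$ and $\Diamond\Box$ to the language of reasons. It does not show that this suffices, because the parts of a term can themselves be weakened in infinitely many steps.

*Example 1.* On the trace of Section 3, consider the effect $\Box\Diamond(r_1\wedge r_2)$. For each infinite $I\subseteq\mathbb N$, the term "almost all of $I\times\{r_1\}$ and infinitely many of $I\times\{r_2\}$" is an FSR. Shrinking $I$ weakens its first part and strengthens its second part. The density of $C$ can be arbitrarily small, yet no FSR has a finite $C$. So we cannot find an MFSR just by minimizing density over lassos.

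### 6.1 Existence and Synthesis of Minimal Fair Sufficient Reasons

**Theorem 3.** *Let $T$ be a system, $\varphi$ an ω-regular effect, and $\pi\models\varphi$ a trace of $T$.*

1. *For every FSR $t_0$ there is an MFSR $t\succeq t_0$ with at most $N$ recurrence sets. In particular, an MFSR exists.*
2. *If $\pi$ and $t_0$ are given as a tuple of lassos of size $L$, then such a $t$ exists as a tuple of lassos of size $L\cdot2^{\mathrm{poly}(n)}$. It can be computed in time $2^{\mathrm{poly}(n)}$ times a polynomial in the length of the descriptions of $\pi$ and $t_0$.*

The plain term of $E$ is always an FSR and can serve as $t_0$. For LTL effects, the running time is doubly exponential in $|\varphi|$.

Call an FSR $t$ *irredundant* if no $t-P_i$ is an FSR. The idea of the proof is to begin by *maximizing* the number of recurrence sets of an irredundant FSR. A remaining $\Box\Diamond$-context would supply one more, so Lemma 2 becomes applicable. The next lemma shows that the maximum exists.

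**Lemma 4.** *An irredundant FSR has at most $N$ recurrence sets.*

*Proof.* Let $t=(R,C,(P_1,\dots,P_k))$ be irredundant, with $k>N$. For each $i$, choose $X_i\in[t-P_i]\setminus U$ and an accepting run $\rho_i$ of $\mathcal B$ on $(\pi,X_i)$. At every time, two of these runs are in the same state. So some two runs $\rho_i,\rho_j$ with $i\ne j$ meet infinitely often.

Cut time into consecutive finite intervals at such meeting points. Choose the intervals so long that:

- in each odd interval, $\rho_i$ visits an accepting state, and $X_i$ contains an event of every $P_l$ with $l\neq i$;
- in each even interval, $X_j$ contains an event of $P_i$.

Let $X$ follow $X_i$ on the odd intervals and $X_j$ on the even ones. The two runs combine into an accepting run, so $X\notin U$. Both $X_i$ and $X_j$ contain $R$ and almost all of $C$, and hence so does $X$. Also, $X$ meets every $P_l$ infinitely often. Thus $X\in[t]\subseteq U$, a contradiction. ∎

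*Proof (of Theorem 3).* Deleting redundant recurrence sets weakens a term. By Lemma 4, we may therefore assume that $t_0$ is irredundant and has at most $N$ of them. We first treat lassos $\pi$ and $t_0$. Every family $V$ below is then S1S-definable from lassos already constructed, and so is ω-regular.

**Step 1: the number of recurrence sets.** Let $k\le N$ be the largest number of recurrence sets of an irredundant FSR weaker than $t_0$. By (F1), it is attained by a tuple of lassos $t_1=(R_1,C_1,\mathcal P_1)$, with $\mathcal P_1=(P_1,\dots,P_k)$.

**Step 2: the set $C$.** Consider

$$V=\{Y\subseteq C_1\mid (R_1\cap Y,\ Y,\ \mathcal P_1)\text{ is an FSR}\}.$$

This family is monotone and contains $C_1$. Suppose that it has a $\Box\Diamond$-context $(F,D)$. Then $F\cup D\subseteq C_1$. Put $s=(R_1\cap F,\ F,\ (P_1,\dots,P_k,D))$.

- The term $s$ is an FSR. If $X\in[s]$, then $X\cap D$ is infinite, so $Y=F\cup(X\cap D)\in V$. Moreover, $X\in[(R_1\cap Y,Y,\mathcal P_1)]\subseteq U$.
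- Since $D$ is an infinite subset of $C_1$, Lemma 1 gives $t_1\preceq s$, and also $t_1-P_i\preceq s-P_i$ for all $i$. So no $s-P_i$ is an FSR.
- The term $s-D$ is not an FSR, because $F\notin V$.

Thus $s$ is an irredundant FSR weaker than $t_0$ with $k+1$ recurrence sets, contrary to Step 1. By Lemma 2, $V$ contains an almost minimal lasso $C$. Let $R_2=R_1\cap C$ and $t_2=(R_2,C,\mathcal P_1)$.

**Step 3: the recurrence sets.** Start with $s=t_2$, and do the following for $i=1,\dots,k$. Call $P\subseteq E$ *admissible in round $i$* if every $X\in[s-P_i]$ with $X\cap P$ infinite is in $U$. The set $P_i$ is admissible, and admissible sets are closed under subsets and finite unions. Hence

$$V=\{E\setminus P\mid P\text{ is admissible}\}$$

is nonempty, monotone, and closed under finite intersections.

This family has no $\Box\Diamond$-context $(F,D)$. For disjoint infinite $Z_1,Z_2\subseteq D$, we would get $F=(F\cup Z_1)\cap(F\cup Z_2)\in V$. Lemma 2 therefore yields an almost minimal lasso $Y\in V$. Put $Q_i=E\setminus Y$. For every admissible $P$ we have $Y\setminus P\in V$, so $P\cap Y$ is finite. That is,

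$$P\subseteq^*Q_i\quad\text{for every }P\text{ admissible in round }i. \tag{3}$$

In particular $P_i\subseteq^*Q_i$. Replace $P_i$ by $Q_i$ in $s$, which gives a weaker FSR. After the last round, let $\mathcal Q=(Q_1,\dots,Q_k)$.

**Step 4: the set $R$.** Consider the nonempty family

$$V=\{Y\subseteq R_2\mid (Y,C,\mathcal Q)\text{ is an FSR}\}.$$

A set $Y\subseteq R_2$ is outside $V$ iff it is disjoint from $C\setminus X$ for some $X\in[(\emptyset,C,\mathcal Q)]\setminus U$. Each such set $C\setminus X$ is finite, so $V$ is closed.

Run a DPA for $V$, choosing the bit 0 whenever it leads to a state with nonempty language, and 1 otherwise. This produces a lasso $R$, which belongs to $V$ by closedness. It is the lexicographically least member of $V$, so it is inclusion-minimal. The result of the construction is the FSR $t=(R,C,\mathcal Q)$, and $t_0\preceq t_1\preceq t_2\preceq t$.

**Minimality.** Let $t'=(R',C',\mathcal P')$ be an FSR with $t\preceq t'$. We show that $[t']=[t]$. Weakening $t'$ if necessary, we may assume that it is irredundant. By Lemma 1, $R'\subseteq R$ and $C'\subseteq^*C$.

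*(a) The set $C\setminus C'$ is finite.* Otherwise, use (F4) to choose an infinite $D\subseteq C\setminus C'$ such that $(P'\cap C)\setminus D$ is infinite for every $P'\in\mathcal P'$ with $P'\cap C$ infinite. We have $t_2\preceq t'$, and $D$ is disjoint from $C'\supseteq R'$. So Lemma 1 gives

$$(R_2\setminus D,\ C\setminus D,\ \mathcal P_1)\preceq t'.$$

The term on the left is therefore an FSR. This contradicts the almost minimality of $C$ in Step 2.

*(b) Up to order and finite differences, $\mathcal P'=\mathcal Q$.* Fix $i$. The term $t-Q_i$ is weaker than $t_1-P_i$, so it is not an FSR. Hence $t-Q_i\not\preceq t'$. By Lemma 1, some $P'_i\in\mathcal P'$ has finite intersection with $C$ and satisfies $Q_j\not\subseteq^*P'_i$ for all $j\ne i$. Since $t\preceq t'$, we must have $Q_i\subseteq^*P'_i$.

The sets $P'_1,\dots,P'_k$ are thus distinct. By the maximality of $k$, they are all of $\mathcal P'$. It follows that every $X\in[t-Q_i]$ with $X\cap P'_i$ infinite lies in $[t']\subseteq U$. The term $s$ of round $i$ satisfies $s-P_i\preceq t-Q_i$, so $P'_i$ was admissible in that round. By (3), $P'_i\subseteq^*Q_i$.

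*(c) We have $R'=R$.* By (a) and (b), $[t']=[(R',C,\mathcal Q)]$. So $R'$ belongs to the family of Step 4, in which $R$ is minimal.

Hence $[t']=[t]$, and $t$ is an MFSR.

**Complexity.** An NBA with $O(N(k+1))$ states reads $(\pi,R,C,P_1,\dots,P_k)$ and checks that some $X\notin U$ meets the conditions of Definition 1. It guesses $X$ and runs $\mathcal B$. Emptiness tests on its product with the given lassos remove the redundant sets of $t_0$ in polynomial time. For $k\le N$, its alphabet has at most $n^{N+3}$ letters, and (F2) gives a DPA $\mathcal D_k$ of size $2^{\mathrm{poly}(n)}$ for its complement.

For Step 1, and for each $k\le N$, intersect the following automata:

- $\mathcal D_k$, and $k$ NBAs of the above kind that check irredundance;
- the lassos $\pi$ and $t_0$;
- an NBA that checks that the tuple is a term weaker than $t_0$.

By Lemma 1, the last condition is a positive Boolean combination of $O(N^2)$ properties, each with an NBA of constantly many states. The product has size $L\cdot 2^{\mathrm{poly}(n)}$, and an emptiness test returns $t_1$.

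Steps 2–4 consist of $k+2\le N+2$ rounds. Suppose that the lassos constructed before some round have size $L'$. The family $V$ of that round has a DPA with $L'\cdot2^{\mathrm{poly}(n)}$ states. It stores a state of $\mathcal D_k$ (or a rejecting sink), the position in the lassos, and the bits read in the current timestep.

The length of every cycle of this DPA, and of its NBA, is a multiple of the current period. So after the new lasso is added, the tuple has size $L'\cdot 2^{\mathrm{poly}(n)}$. The round takes time polynomial in this bound. Multiplying over all rounds proves item 2.

**Arbitrary traces.** By Lemma 4, an FSR is minimal iff no FSR with at most $N$ recurrence sets is strictly weaker. For each number of recurrence sets of $t_0$, item 1 is therefore an S1S formula in $\pi$ and the components of $t_0$. We have proved it for all lassos, so it holds in general by (F1). ∎

*Remark 1.* An MFSR need not be plain, even when an MSR exists. For $\Diamond g_1$ in Section 3, both "keep $e$" and "keep infinitely many of $E_1$" are MFSRs. For safety effects, however, every MFSR is equivalent to the plain term of an MSR. Indeed, $U$ is then closed, and $R$ is a limit of members of $[(R,C,\mathcal P)]$, so $R$ is itself an SR.

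### 6.2 Limits of the Result

Neither addition can be dropped. Let $a$ be an input that always holds on $\pi$. For $\Box\Diamond a$, there is no weakest FSR among those without recurrence sets. For $\Diamond\Box a$, there is none among those with $R=C$. The next two examples concern the size bound and the regularity assumption.

*Example 2.* Let $p_0,\dots,p_{m-1}$ be the first $m$ primes. A system with the single input $a$ waits for the first time $j$ at which $a$ is false, and sets $i=j\bmod m$. It outputs $\mathit{err}$ whenever $a$ is false at a later time $j'$ with $j'\equiv j\pmod m$ and $j'\not\equiv j\pmod{mp_i}$. This takes $\mathrm{poly}(m)$ states.

Take the effect $\Box\neg\mathit{err}$ and the input $1^\omega$. The complement of an MSR consists, for each $i$, of exactly one residue class modulo $mp_i$ inside the class $i$ modulo $m$. If $p$ is an eventual period of this set, then $mp_i$ divides $mp$ for all $i$, so $p\ge2^m$. By Remark 1, every MFSR has size at least $2^m$.

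*Example 3.* Take the input $1^\omega$ and the non-regular effect "$a$ holds with positive upper density". Adding or removing a set of density zero does not affect membership in $U$, and every infinite set has an infinite subset of density zero. So a term is an FSR iff $C$ has positive upper density. Removing an infinite subset of $C$ of density zero from $C$ and $R$ gives a strictly weaker FSR. There is thus no MFSR and no MSR, although $U$ has no $\Box\Diamond$- or $\Diamond\Box$-context. Theorems 1 and 3 both fail without regularity.

### 6.3 Between Fair Reasons and Actual Causes

For the subset similarity relation, the *temporal actual cause* of $\varphi$ on $\pi$ is the set of input sequences $\rho$ such that every trace $\tau$ of $T$ with $\Delta(\pi,\tau)\subseteq\Delta(\pi,\rho)$ satisfies $\varphi$. This characterization is due to [11]; see also [5, Lemma 1].

**Corollary 1.** *For an ω-regular effect and the subset similarity relation, $\rho$ belongs to the temporal actual cause iff $\mathrm{agr}(\rho)\in[t]$ for some MFSR $t$.*

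*Proof.* The characterization says that $\rho$ is in the cause iff $\mathrm{agr}(\rho)\in U$. Theorem 3, applied to plain terms, shows that $U$ is the union of the families $[t]$ over all MFSRs $t$. ∎

The corollary is false for MSRs. In Section 3, the cause is nonempty and there is no MSR.

## 7 Contrastive Explanations

**Definition 4 (Fair Contrastive Explanations).** A term $t$ is a *fair contrastive explanation* (FCE) if $[t]\subseteq W$. That is, permission to change the events of any set in $[t]$ is enough to avoid the effect. An FCE is *minimal* (an MFCE) if every weaker FCE is equivalent to it.

Observation 1 and Theorem 3 use only two properties of $U$: it is upward closed, and an NBA that reads $(\pi,X)$ recognizes non-membership. By (1) and (F2), $W$ has both properties, with $2^{O(N\log N)}$ states in place of $N$. So the plain MFCEs are the MCEs, and every FCE can be weakened to an MFCE. For lassos this is effective, with correspondingly larger bounds.

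### 7.1 Duality of Fair Reasons and Fair Contrastive Explanations

**Definition 5 (Hitting).** Two terms $(R,C,\mathcal P)$ and $(R',C',\mathcal P')$ *hit* each other if at least one of the following holds:

- $R\cap R'\neq\emptyset$;
- $C\cap C'$ is infinite;
- $P\subseteq^*C'$ for some $P\in\mathcal P$, or $P'\subseteq^*C$ for some $P'\in\mathcal P'$.

For plain terms, this says that the two sets intersect.

**Theorem 4.** *Let $T$ be a system, $\varphi$ an ω-regular effect, and $\pi\models\varphi$ a trace of $T$. A term is an FSR iff it hits every MFCE. A term is an FCE iff it hits every MFSR. Hence the MFSRs are exactly the $\preceq$-maximal terms that hit all MFCEs, and conversely.*

We first give the meaning of hitting.

**Lemma 5.** *Terms $t$ and $t'$ hit each other iff $X\cap Y\ne\emptyset$ for all $X\in[t]$ and $Y\in[t']$.*

*Proof.* Each case of Definition 5 forces a common event. Suppose that none holds. By (F4), choose pairwise disjoint infinite sets $Z_P\subseteq P\setminus C'$ for $P\in\mathcal P$, and $Z'_{P'}\subseteq P'\setminus C$ for $P'\in\mathcal P'$. Put

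$$X=R\cup(C\setminus C')\cup\bigcup_{P}Z_P,\qquad Y=R'\cup(C'\setminus C)\cup\bigcup_{P'}Z'_{P'} .$$

Since $C\cap C'$ is finite, $X\in[t]$ and $Y\in[t']$. Since $R\subseteq C$, $R'\subseteq C'$ and $R\cap R'=\emptyset$, the two sets are disjoint. ∎

*Proof (of Theorem 4).* By (1) and upward closure, every member of $U$ intersects every member of $W$. By Lemma 5, every FSR hits every FCE.

Suppose that $t$ is not an FSR, and choose $X\in[t]\setminus U$. Then $E\setminus X\in W$, so its plain term is an FCE. Weaken this term to an MFCE $t'$. We have $X\in[t]$ and $E\setminus X\in[t']$, so $t$ does not hit $t'$. Exchanging $U$ and $W$ proves the second statement. ∎

The system is therefore no obstacle to duality. What the ordinary notions miss are the explanations that appear only in the limit.

## 8 Related Work

*Sufficient reasons and contrastive explanations:* Our setting, the ordinary notions, and the $\Box\Diamond$ example are due to Frenkel and Rutman Moshe [13]. They give a 3EXPTIME procedure that finds an MSR if there is one. Over finitely many features, hitting-set duality is blocker duality [9], used in diagnosis by Reiter [18] and in explainability by Ignatiev et al. [14]. Our contexts are the usual minors of a set family. The duality was recently established for finite automata [7] and for LTL over finite traces [12]. Defining a minimal reason as a weakest member of a chosen language of explanations follows [7,13]. Corollary 1 is an infinite-trace counterpart of the complete reason of Darwiche and Hirth [8], which is the disjunction of all minimal sufficient reasons.

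The closest earlier existence result is by Ferrère, Maler and Ničković [10]. They obtain prime implicants of temporal properties by fixing a prefix length and a period, and considering only ultimately periodic models of that shape. Their algorithm returns an implicant that need not be prime. Our reasons are sufficient with respect to all traces of the system, and the computed reason is minimal. Bozzelli and Pearce [3] show that deciding whether an LTL formula has a pointwise minimal model is EXPSPACE-complete. Theorem 1 instead describes the structure that prevents minimal members from existing. The individual automata techniques in our proofs, namely idempotent pumping, splicing of runs, and minimum mean cycles, are classical.

*Causality and explainability for temporal properties:* Beer et al. [2] explain counterexamples by individual events. Temporal actual causes were introduced in [6], synthesized in [11], and studied topologically in [5]. The facts in the proof of Theorem 2 that safety effects give closed families and guarantee effects give open ones are, in the language of causes, due to [5]. The absence of closest counterfactual traces is a failure of Lewis's limit assumption [16]. It is handled in [6] by changing the similarity relation, and in [11] by changing the counterfactual condition. Theorem 1 determines when closest counterfactuals exist in all contexts for the unchanged subset relation.

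## 9 Conclusions

For ω-regular effects in deterministic finite-state systems, minimal explanations can fail to exist for only two reasons, "infinitely often" and "eventually always". Admitting these two phrases gives reasons that refer to the events of the observed trace and can always be made minimal. They are computable on lassos, are dual to fair contrastive explanations, and together make up the temporal actual cause.

We have not implemented the construction. We also leave open whether the doubly exponential dependence on an LTL effect is necessary for finding an MFSR, and whether an MFCE can be found within the same bound.
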